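# Tight Error Bounds for Clustering with Independent Bibliographies

Claude

*Autonomous unpublished manuscript*

## Abstract

Joachims and Hopcroft (2005) bound the error of correlation clustering in a planted partition model with independent edges, and ask whether independence can be relaxed. This paper answers the question for their example of a citation network. Each of $n$ papers cites each earlier paper with probability at least $p_+$ within its cluster and at most $p_-$ outside it. Different bibliographies are independent, but the references within one bibliography may be arbitrarily dependent. For fixed $0<p_-<p_+\le1$, we show that the minimax pairwise error, with no limit on running time, is
$$(2+o(1))\,\frac{\ln n\,\ln\ln n}{nD},$$
where $D$ is the Kullback–Leibler divergence of Bernoulli$(p_+)$ from Bernoulli$(p_-)$. So no algorithm retains the $O(\ln n/n)$ bound for independent edges, but the best algorithm loses only a factor of order $\ln\ln n$. Correlation clustering itself can have constant error. We also prove lower bounds for weak signals and sparse graphs.

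## 1. Introduction

Error bounds for graph clustering usually treat every edge as a separate random experiment. Many networks do not arise this way. An author writes a whole bibliography at once, and tends to cite a line of work entirely or not at all. How much accuracy does such dependence cost? Can a better algorithm make up for it?

Joachims and Hopcroft (2005) showed that correlation clustering (Bansal et al., 2004) misclassifies an $O(\ln n/n)$ fraction of the vertex pairs when edges are independent and the signal is constant. Their bound allows any number of clusters of any sizes. They point out that independence is doubtful for citation networks, and they close by asking whether it can be weakened without ruining the bound. We keep the independence between papers and drop it completely within each paper.

Later analyses of correlation clustering allow semi-random inputs, but still use independent noise on the edges (Mathieu & Schudy, 2010; Makarychev et al., 2015). So do the statistical limits for block models of Chen and Xu (2016) and Zhang and Zhou (2016). Yuan and Qu (2021) model correlations among edges and exploit them, while Alon and Nussboim (2008) study graphs with $k$-wise independent edges. Hajek and Sankagiri (2019) and Wang and Xu (2026) recover communities in growing networks with specific attachment rules. Closest to our algorithm is the work of Balcan et al. (2013), who find communities from the votes of a small sample of their members. To our knowledge, the minimax error under arbitrary dependence within bibliographies has not been determined before.

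We make three contributions.

First, for fixed $p_+$ and $p_-$ we find the minimax error, including its constant (Theorem 1). The lower bound comes from a network in which papers are cited in blocks whose sizes follow the harmonic sequence. The matching algorithm is not efficient.

Second, we study weak signals. Let $p_\pm=(1\pm\mu)/2$. If $\mu=n^{-a}$ with $0<a<1/2$, and the citation probabilities equal $p_+$ and $p_-$ exactly, the minimax error has order $\ln^2n/(n\mu^2)$ (Theorem 2). If $\mu^2\le(1/4-\xi)\ln n/n$ for a fixed $\xi>0$, no algorithm asymptotically beats coin flipping, even with two clusters (Theorem 3).

Third, we mark two boundaries. Correlation clustering has constant worst-case error in our model. Every algorithm has constant worst-case error if bibliographies may also depend on earlier bibliographies.

## 2. Correlation Clustering

The vertices $[n]=\{1,\dots,n\}$ are papers in order of publication. For $j<i$, let $W_{ij}=1$ if $i$ cites $j$, and $W_{ij}=0$ otherwise. The *row* $W_i=(W_{ij})_{j<i}$ is the bibliography of $i$.

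Correlation clustering gives the pair $\{i,j\}$ weight $1$ if there is a citation and weight $w_-<0$ if there is none. It returns a partition that maximizes the total weight inside clusters. The error $Err(\hat S,S^*)$ of a partition $\hat S$ is the fraction of the $\binom n2$ pairs on which it disagrees with the true partition $S^*$.

Suppose that all entries are independent, with means at least $p_+$ inside clusters and at most $p_-$ between them. Write $\gamma=p_+-p_-$. The proof of Corollary 1 of Joachims and Hopcroft (2005), applied with one weight per pair and their choice of $w_-$, gives
$$P(Err\ge\epsilon)\le e^{\,n\ln n-\epsilon n(n-1)\gamma^2/4},\qquad\text{and so}\qquad E[Err]=O\!\left(\frac{\ln n}{n\gamma^2}\right).\tag{1}$$
This is the benchmark for our results.

## 3. Planted Partition Model with Independent Bibliographies

**Definition 1.** *Let $0<p_-<p_+\le1$. An instance consists of a partition $S^*$ of $[n]$ and a distribution of $W$ such that*

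1. *the rows $W_2,\dots,W_n$ are independent, and*
2. *$E[W_{ij}]\ge p_+$ if $i$ and $j$ share a cluster, and $E[W_{ij}]\le p_-$ otherwise.*

*The instance is homogeneous if all these inequalities are equalities.*

An algorithm sees $W$, knows $p_+$ and $p_-$, and may be randomized. Define the minimax error
$$R_n=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ E[Err(\hat S,S^*)],$$
and define $R_n^{=}\le R_n$ in the same way for homogeneous instances. Let $d(x\|y)$ be the Kullback–Leibler divergence between Bernoulli distributions, and put $D=d(p_+\|p_-)$.

Weights in an interval $[a,b]$ add no generality. Rescaling them to $[0,1]$ and rounding independently at random preserves both conditions.

Our main lower bounds use the following instances.

**Citing by blocks.** Divide $[n]$ into intervals, called blocks, each contained in a true cluster. Every paper tosses one independent coin for each block. The coin has bias $p_+$ if the block lies in the paper's own cluster, and $p_-$ otherwise. On heads the paper cites all members of the block that precede it, and on tails it cites none. This is a homogeneous instance. We let the algorithm know the blocks.

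## 4. Analysing the Minimax Error

We first build a network in which the latest papers of each large cluster cannot be placed. We then give an algorithm that misses essentially no more papers than that.

### 4.1. Lower Bound for Finite Samples

Fix positive integers $k$, $b_0$ and $U\le\tau$, and set
$$b_u=\lfloor\tau/u\rfloor\quad(1\le u\le U),\qquad m=\sum_{u=1}^Ub_u .$$
Assume $n\ge k(b_0+2m)$. The papers appear in layers $0,1,\dots,U$. Layer $0$ has $k$ blocks of size $b_0$, called *cores*. Layer $u\ge1$ has $2k$ blocks of size $b_u$. Any leftover papers come first, each forming its own block and cluster.

Independently in each layer $u\ge1$, assign distinct blocks to the $k$ cores uniformly at random. A core and its $U$ blocks form a cluster. Every unassigned block is a cluster by itself. Papers cite by blocks.

The sizes are chosen for the following reason. A paper in an assigned block of layer $u$ has only $u$ earlier blocks in its cluster, so its block tosses $ub_u\le\tau$ informative coins. For $\tau$ slightly below $\ln k/D$, these are too few to single the block out. Yet for $U=\tau$ the blocks of one cluster hold about $\tau\ln\tau$ papers.

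We must also show that later layers do not give earlier ones away. For this we use a truncated second moment, a standard tool for planted subgraphs (see Arias-Castro & Verzelen, 2014). For $0<\alpha\le1$, let
$$G_\alpha=p_+^{1+\alpha}p_-^{-\alpha}+(1-p_+)^{1+\alpha}(1-p_-)^{-\alpha}\ \ge1 .$$

**Lemma 1.** *Let $N=k+1$ and $0<\eta<1/2$. If $\tau\ln G_\alpha\le\alpha(1-2\eta)\ln N$, then*
$$R_n^=\ge\frac{2kb_0m}{n^2}(1-\delta),\qquad\text{where }\ \delta=UN^{-\alpha\eta}+N^{-\eta/2}e^{UN^{-\eta}/2}.$$

**Proof.** Fix a core $c$ and condition on the blocks assigned to all other cores. In each layer $N$ blocks remain, and the blocks assigned to $c$ form a uniform vector $z\in[N]^U$. Let $P_z$ be the law of $W$ given $z$. Let $Q$ be its law when nothing is assigned to $c$, so that every remaining block is a cluster by itself.

The two laws differ only in the coins that block $z_v$ tosses for $c$ and for $z_1,\dots,z_{v-1}$, where $1\le v\le U$. Hence
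$$\frac{dP_z}{dQ}=\prod_{v=1}^UL_v(z),$$
where $L_v(z)$ is the likelihood ratio of $vb_v\le\tau$ coins. It depends only on the rows of block $z_v$, and $E_QL_v(z)=1$.

We have $E_{P_z}[L_v(z)^\alpha]\le G_\alpha^\tau\le N^{\alpha(1-2\eta)}$. Markov's inequality gives
$$P_z\big(L_v(z)>N^{1-\eta}\text{ for some }v\big)\le UN^{-\alpha\eta}.\tag{2}$$
Put $\tilde L_v(z)=L_v(z)\mathbf 1\{L_v(z)\le N^{1-\eta}\}$. If $z_v\ne z'_v$, then $\tilde L_v(z)$ and $\tilde L_v(z')$ depend on different rows, so their product has $Q$-expectation at most $1$. If $z_v=z'_v$, that expectation is at most $N^{1-\eta}$.

Now fix a layer $u\ge1$, and for $a\in[N]$ define
$$Z_a=N^{-U}\sum_{z:\,z_u=a}\ \prod_{v=1}^U\tilde L_v(z).$$
Different layers are independent under $Q$. Summing over pairs $z,z'$ one coordinate at a time yields
$$E_QZ_a^2\le N^{-2}N^{1-\eta}(1+N^{-\eta})^{U-1}.$$
By (2), any guess $\hat a(W)$ of $z_u$ is correct with probability at most
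$$UN^{-\alpha\eta}+E_Q\max_aZ_a\le UN^{-\alpha\eta}+\Big(\sum_aE_QZ_a^2\Big)^{1/2}\le\delta .$$
So the posterior probabilities $\rho_a=P(z_u=a\mid W)$ satisfy $E\max_a\rho_a\le\delta$.

Take a paper of $c$ and a paper of block $a$. Given $W$, any algorithm errs on this pair with probability at least $\min\{\rho_a,1-\rho_a\}$. All $\rho_a$ except possibly the largest are at most $1/2$, so
$$\sum_a\min\{\rho_a,1-\rho_a\}\ge1-\max_a\rho_a .$$
The expected number of errors between $c$ and layer $u$ is therefore at least $b_0b_u(1-\delta)$. Sum over $c$ and $u$, and divide by $\binom n2$. Some partition in the support has at least the average error. ∎

### 4.2. Upper Bound for Finite Samples

The algorithm reads the rows from the latest to the earliest and keeps a weight on small sets of papers. In expectation, each row of a true cluster removes about a $1/t$ fraction of the negative log-weight of the true set, where $t\approx\ln n/D$. After about $t\ln t$ such rows, a piece of the cluster is likely to enter a list of polynomial size. The rows of that piece have not yet been used for its selection, so they can vote on the rest of the cluster.

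Let $n\ge3$. Fix $\theta\in(p_-,p_+)$, a real $K>1$, and positive integers $t,s,m$ such that
$$t\,d(\theta\|p_-)\ge\ln(nm),\qquad t\,d(\theta\|p_+)\ge2\ln m,\tag{3}$$
$$s+t\ln m\le m,\qquad 2\le m\le n/2.\tag{4}$$

A *segment* is a set of consecutive members of one true cluster. For $2\le r\le m$ and $i\ge r$, let $\mathcal B_{i,r}$ be the family of $r$-subsets of $[n]$ with maximum $i$. For $B\in\mathcal B_{i,r}$, let $\mathcal Q_B$ be the set of distributions on $\{0,1\}^{i-1}$ whose coordinate means are

- at least $p_+$ on $B\setminus\{i\}$, and
- at most $p_-$ on the other coordinates $j>\min B$.

If $B$ is a segment, the law of $W_i$ lies in $\mathcal Q_B$.

Since that law is unknown, we cannot update weights by Bayes' rule. The next lemma supplies a substitute. It passes from an average guarantee to a worst-case one by minimax duality, as in universal coding (Haussler, 1997).

**Lemma 2.** *For every positive probability vector $\pi$ on $\mathcal B_{i,r}$, there is a rule that maps each $y\in\{0,1\}^{i-1}$ to a positive probability vector $\pi_y$ on $\mathcal B_{i,r}$ such that, for all $B$ and all $P\in\mathcal Q_B$,*
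$$E_{y\sim P}\ln\frac1{\pi_y(B)}\le\Big(1-\frac1t\Big)\ln\frac1{\pi(B)}+\frac{3\ln n}t .$$

**Proof.** Let $\mathcal J$ be the polytope of joint laws of $(B,y)$ under which the conditional law of $y$ given $B$ lies in $\mathcal Q_B$. Fix $J\in\mathcal J$, and draw $t$ copies $y^1,\dots,y^t$ independently given $B$.

Estimate $B$ by $i$ together with the $r-1$ largest coordinates whose average over the copies is at least $\theta$. By the Chernoff bound and (3), this fails with probability at most
$$ne^{-td(\theta\|p_-)}+me^{-td(\theta\|p_+)}\le2/m .$$
There are at most $n^m$ possible sets, so Fano's inequality gives $H(B\mid y^1,\dots,y^t)\le\ln2+2\ln n$. Conditional independence gives $I(B;y^1,\dots,y^t)\le t\,I(B;y)$. Together these imply
$$H(B\mid y)\le\Big(1-\frac1t\Big)H(B)+\frac{\ln2+2\ln n}t.\tag{5}$$

Consider the payoff
$$\Phi=E_J\Big[\ln\frac1{\pi_y(B)}-\Big(1-\frac1t\Big)\ln\frac1{\pi(B)}\Big].$$
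The infimum of $E_J\ln(1/\pi_y(B))$ over positive rules is $H(B\mid y)$, and $E_J\ln(1/\pi(B))\ge H(B)$. By (5),
$$\sup_J\inf_{\text{rules}}\Phi\le\frac{\ln2+2\ln n}{t}<\frac{3\ln n}t .$$
The payoff is continuous, linear in $J$, and convex in the rule. Both domains are convex and $\mathcal J$ is compact. Under these conditions the supremum and infimum can be exchanged (Sion, 1958). So one rule has $\Phi\le3\ln n/t$ for all $J$, including those concentrated on a single $B$. ∎

**The weights.** For $s\le r\le m$, *level $r$* consists of the $r$-subsets of $[n-m+r]$. Every set at level $m$ gets weight $w(B)=n^{-m}$.

Suppose level $r>s$ has been weighted. For each $r\le i\le n-m+r$, let $Z_i$ be the total weight of $\mathcal B_{i,r}$. Apply Lemma 2 to $\pi=w/Z_i$, and call the resulting rule $\pi^{(i)}$. For $B'$ at level $r-1$, set
$$w(B')=\sum_{\max B'<i\le n-m+r}(Z_i+n^{-2})\,\pi^{(i)}_{W_i}(B'\cup\{i\}).\tag{6}$$

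By induction, $w(B)$ is positive and depends only on the rows later than $\max B$. The total weight is at most $1/m!\le1/2$ at level $m$, and grows by at most $1/n$ per level. By (4), it never exceeds $1$. Hence the list
$$\mathcal L=\{B\text{ at level }s:\ w(B)\ge n^{-6K}\}$$
has at most $n^{6K}$ members.

**Lemma 3.** *Let $B$ be a segment of size $m$. Given any values of the rows later than $\max B$, the set of the $s$ earliest members of $B$ lies in $\mathcal L$ with probability at least $1-1/K$.*

**Proof.** Let $B_r$ be the set of the $r$ earliest members of $B$. It is a segment at level $r$. Put $\ell_r=\ln(1/w(B_r))\ge0$.

For $r>s$, let $i=\max B_r$ and keep only the term $i$ in (6). The row $W_i$ is independent of the later rows, and its law lies in $\mathcal Q_{B_r}$. Lemma 2 gives
$$\begin{aligned}E[\ell_{r-1}\mid W_{i+1},\dots,W_n]&\le-\ln(Z_i+n^{-2})+\Big(1-\frac1t\Big)(\ell_r+\ln Z_i)+\frac{3\ln n}t\\&\le\Big(1-\frac1t\Big)\ell_r+\frac{5\ln n}t .\end{aligned}$$
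Start from $\ell_m=m\ln n$ and iterate. By (4), the conditional mean of $\ell_s$ is at most
$$e^{-(m-s)/t}\,m\ln n+5\ln n\le6\ln n .$$
Markov's inequality finishes the proof. ∎

A *voting rule* assigns to each $s$-set $B$ a set $F(B)$ of papers earlier than $\min B$, using only the rows of $B$. The rule is *correct at $B$* if both of the following hold:

- $F(B)$ is contained in one true cluster.
- If $B$ is contained in a true cluster $A$, then $F(B)$ includes all members of $A$ earlier than $\min B$.

Our algorithm joins two papers whenever they lie in a common $F(B)$ with $B\in\mathcal L$. It outputs the connected components.

**Lemma 4.** *Suppose that, for each fixed $B$, the voting rule is correct with probability at least $1-n^{-6K-2}$. Then*
$$E[Err]\le\frac K{K-1}\cdot\frac{2m}{n-1}+\frac1{n^2}.$$

**Proof.** The event $B\in\mathcal L$ depends on rows later than $\max B$, so it is independent of correctness at $B$. The probability that the rule fails at some listed set is thus at most $E|\mathcal L|\cdot n^{-6K-2}\le n^{-2}$. Outside this event, no two papers from different clusters are joined.

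Cut a true cluster $A$ into segments of size $m$, beginning with its latest members and leaving fewer than $m$ over. Let $g_A$ be the index of the first segment whose $s$ earliest members are listed. If there is none, let $g_A$ be the number of segments plus one.

Whether a segment succeeds is determined by rows later than the maximum of the next segment. Lemma 3 therefore gives $P(g_A>g)\le K^{-g}$, and so $Eg_A\le K/(K-1)$.

When the rule is correct on $\mathcal L$, all members of $A$ except its latest $g_Am$ end up together. At most $g_Am|A|$ pairs in $A$ are missed. Sum over $A$ and divide by $\binom n2$. ∎

It remains to find a voting rule. A plain vote is not enough, because a set that mixes two clusters with large internal means can vote for both. We let small samples of $B$ select panels, each of which has a veto. This step combines the sampling idea of Balcan et al. (2013) with sample compression (Littlestone & Warmuth, 1986).

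**Lemma 5.** *Fix $p_-$, $p_+$ and $K$. There is a constant $C_1$ such that, for $s=\lceil C_1\ln n\rceil$ and large $n$, some voting rule satisfies the hypothesis of Lemma 4 on every instance.*

**Proof.** Let $\epsilon=\gamma/4$. For a nonempty set $X$ of papers, let $V(X)$ be the set of $j<\min X$ that are cited by at least a fraction $p_-+2\epsilon$ of $X$. Choose a constant $\zeta>0$ so small that, for large $s$, the number $h=\lceil\zeta s\rceil$ satisfies
$$h\le\epsilon s/2\qquad\text{and}\qquad1+\tbinom sh\le e^{\epsilon^3s/2}.$$
The *panels* of $B$ are $B$ itself and all sets $V(X)\cap B$ of size at least $\epsilon s/2$, where $X\subseteq B$ and $|X|=h$. Let $F(B)$ consist of the $j<\min B$ that lie in $V(\Gamma)$ for every panel $\Gamma$.

Call a true cluster $A$ *heavy* if $|A\cap B|\ge\epsilon s$, and let $X_A$ be the $h$ latest members of $A\cap B$. Consider two events.

(a) For every heavy $A$, the set $V(X_A)$ consists exactly of the members of $A$ earlier than $\min X_A$.

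(b) For every panel $\Gamma$ and every $j<\min B$, the average of $W_{ij}$ over $i\in\Gamma$ differs from the average of the corresponding means by less than $\epsilon$.

There are at most $1/\epsilon$ heavy clusters. By Hoeffding's inequality, (a) fails with probability at most $(n/\epsilon)e^{-8\epsilon^2h}$.

The panel selected by $X$ depends only on the rows of $X$ and is disjoint from $X$. So Hoeffding's inequality applies conditionally on those rows, and (b) fails with probability at most
$$2n\Big(1+\tbinom sh\Big)e^{-\epsilon^3s}\le2ne^{-\epsilon^3s/2}.$$
For large $C_1$, the two failure probabilities sum to at most $n^{-6K-2}$.

Assume (a) and (b). If some $A$ is heavy, then $(A\cap B)\setminus X_A$ is a panel. It vetoes every paper outside $A$, so $F(B)\subseteq A$.

If no cluster is heavy, every column $j<\min B$ has average mean at most $p_-+\epsilon$ over $B$. The panel $B$ then vetoes everything, and $F(B)$ is empty.

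Finally, suppose $B\subseteq A$. Every panel lies in $A$, and cites each $j\in A$ with $j<\min B$ at a rate above $p_+-\epsilon$. No such $j$ is vetoed. ∎

### 4.3. The Minimax Error

The two bounds meet, including the constant.

**Theorem 1.** *For fixed $0<p_-<p_+\le1$, both $R_n$ and $R_n^=$ equal*
$$(2+o(1))\,\frac{\ln n\,\ln\ln n}{nD}.$$

**Proof.** For the lower bound, fix $\alpha$ and $\eta$, and write $D_\alpha=\alpha^{-1}\ln G_\alpha$. Apply Lemma 1 with
$$k=\lfloor n/\ln^3n\rfloor,\qquad U=\tau=\lfloor(1-2\eta)\ln N/D_\alpha\rfloor,\qquad b_0=\lfloor n/k\rfloor-2m .$$
Then $m=(1+o(1))\tau\ln\tau$, $kb_0=(1-o(1))n$, and $\delta\to0$. Hence
$$\liminf\frac{nR_n^=}{\ln n\ln\ln n}\ge\frac{2(1-2\eta)}{D_\alpha}.$$
As $\alpha\to0$, the Rényi divergence $D_\alpha$ tends to $D$. Let $\alpha,\eta\to0$.

For the upper bound, fix $\theta$, $K$ and $\eta>0$. Take $s$ from Lemma 5 and set
$$t=\lceil(1+\eta)\ln n/d(\theta\|p_-)\rceil,\qquad m=\lceil(1+\eta)\,t\ln t\rceil .$$
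Since $s=O(t)$ and $\ln m=(1+o(1))\ln t=(1+o(1))\ln\ln n$, conditions (3) and (4) hold for large $n$. Lemma 4 gives
$$\limsup\frac{nR_n}{\ln n\ln\ln n}\le\frac K{K-1}\cdot\frac{2(1+\eta)^2}{d(\theta\|p_-)} .$$
Let $K\to\infty$, $\eta\to0$ and $\theta\uparrow p_+$. ∎

As an illustration, take $p_+=3/4$ and $p_-=1/4$. Then $D=\frac12\ln3$, and the minimax error is asymptotic to $(4/\ln 3)\ln n\ln\ln n/n$. This eventually exceeds every constant multiple of (1). The dependence that causes the loss is quite local, since it is confined to blocks of $O(\ln^3n)$ consecutive papers within a single bibliography.

## 5. Weak Signals and Sparse Graphs

We now let $p_+$ and $p_-$ vary with $n$.

### 5.1. How Does the Error Grow as the Signal Weakens?

Put $\Delta=\gamma^2/p_+\le1$ and $T=\ln n/\Delta$.

**Theorem 2.** *There is an absolute constant $C$ such that $R_n^=\le C\,T\ln T/n$ for large $n$. Conversely, fix $\kappa>1$ and $0<\beta<1$. If $p_-\le1/2$, $p_+\le\kappa p_-$ and $T\le n^{1-\beta}$, then for large $n$*
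$$R_n\ge R_n^=\ge c\,\frac{T\ln T}n,$$
*where $c>0$ depends only on $\kappa$ and $\beta$.*

**Proof.** For the lower bound, use Lemma 1 with $\alpha=1$, $\eta=1/4$ and
$$\tau=\lfloor\beta T/(8\kappa)\rfloor,\qquad U=\min\{\tau,\lfloor n^{\beta/16}\rfloor\},\qquad b_0=m,\qquad k=\lfloor n/(3m)\rfloor .$$
Since $m\le n^{1-\beta}(1+\ln n)$, for large $n$ we have $k\ge n^{\beta/2}$ and $kb_0\ge n/4$. Also
$$G_1=1+\frac{\gamma^2}{p_-(1-p_-)}\le1+2\kappa\Delta,$$
so $\tau\ln G_1\le(\beta/4)\ln n\le\frac12\ln N$, as the lemma requires. Moreover $UN^{-1/4}\le n^{-\beta/16}$, so $\delta\to0$. Finally $m\ge\tau(\ln U-1)=\Omega(T\ln T)$, because $\ln n\le T\le n$.

For the upper bound, take
$$K=2,\quad\theta=\frac{p_++p_-}2,\quad t=\lceil16T\rceil,\quad s=\lceil560T\rceil,\quad m=\lceil40\,t\ln t\rceil .$$
If $m>n/2$, the claim is trivial. Otherwise, the inequality $d(x\|y)\ge(x-y)^2/(2\max\{x,y\})$ gives $d(\theta\|p_\pm)\ge\Delta/8$, which implies (3). Condition (4) follows from $s\le35t$ and $m\le t^3$.

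Let $F(B)$ consist of the $j<\min B$ cited by at least a fraction $p_+-\gamma/4$ of $B$. By Bernstein's inequality, the probability that some column average deviates from its mean by $\gamma/4$ or more is at most $2ne^{-s\Delta/35}\le n^{-14}$.

Suppose that none does. By homogeneity, the mean of column $j$ is $p_-+\gamma f_j$, where $f_j$ is the fraction of $B$ in the cluster of $j$. Thus $j\in F(B)$ forces $f_j>1/2$, while $f_j=1$ forces $j\in F(B)$. The rule is therefore correct at $B$, and Lemma 4 applies. ∎

For $p_\pm=(1\pm\mu)/2$ and $\mu=n^{-a}$ with $0<a<1/2$, the theorem gives $R_n^==\Theta(\ln^2n/(n\mu^2))$. Here the loss relative to (1) is a full factor of $\ln n$.

### 5.2. How Sparse Can the Network Be?

With independent edges, two balanced clusters can be recovered better than chance at constant average degree. For $p_\pm=a_\pm/n$, it suffices that $(a_+-a_-)^2>2(a_++a_-)$ (Massoulié, 2014; Mossel et al., 2018). Harmonic blocks make this impossible. Define
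$$\lambda=1-\Big(\sqrt{p_+p_-}+\sqrt{(1-p_+)(1-p_-)}\Big)^2 .$$
We have $\lambda\le2\gamma$ in general, and $\lambda=\mu^2$ when $p_\pm=(1\pm\mu)/2$.

The next lemma is a form of the information–percolation bound of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020). We include its short proof.

**Lemma 6.** *Let $x_u$ be finitely many independent uniform signs. Given these, each pair $e=\{u,v\}$ independently emits a discrete observation with law $P_e^+$ or $P_e^-$, according to the sign of $x_ux_v$. Put*
$$q_e=1-\Big(\sum_y\sqrt{P_e^+(y)P_e^-(y)}\Big)^2 .$$
*Then $E\big[E[x_ux_v\mid\text{observations}]^2\big]$ is at most the probability that $u$ and $v$ are connected when each pair $e$ is made an edge independently with probability $q_e$.*

**Proof.** Fix $f=x_ux_v$. Let $\sigma$ be the sign of a pair $e$, and let $Y$ be its observation. Condition on all other observations, and write $\rho=P(\sigma=1)$ and $E[f\mid\sigma]=a+b\sigma$. Then $E[f\mid Y]=a+bE[\sigma\mid Y]$. By the Cauchy–Schwarz inequality,
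$$E\operatorname{Var}(\sigma\mid Y)=\operatorname{Var}(\sigma)\sum_y\frac{P_e^+(y)P_e^-(y)}{\rho P_e^+(y)+(1-\rho)P_e^-(y)}\ge(1-q_e)\operatorname{Var}(\sigma).$$
So $\operatorname{Var}E[f\mid Y]\le q_eb^2\operatorname{Var}(\sigma)$. The right side is attained by an observation that reveals $\sigma$ with probability $q_e$ and is blank otherwise.

Replacing the observations by such erasures, one at a time, thus never decreases the second moment. At the end, $f$ is known if $u$ and $v$ are connected by revealed pairs, and is uniform otherwise. ∎

**Theorem 3.** *Fix $0<\xi<1/4$. If $n\lambda\le(1/4-\xi)\ln n$, then every algorithm has expected error at least $1/2-O(1/\ln n)$ on some homogeneous instance with at most two clusters. The implied constant depends only on $\xi$.*

**Proof.** Put $c=1/4-\xi/2$ and $\tau=\lfloor cn/((1/4-\xi)\ln n)\rfloor$, so that $\tau\lambda\le c$. For large $n$,
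$$\sum_{u\le\tau}\lfloor\tau/u\rfloor\ge\tau(\ln\tau-1)\ge n .$$
We can therefore cut $[n]$ into consecutive blocks of sizes $b_u\le\tau/u$. Give the blocks independent uniform signs, which define the clusters, and let papers cite by blocks.

Citations within a block carry no information. For $u<v$, the observation of the pair consists of $b_v$ coins, so
$$q_{uv}=1-(1-\lambda)^{b_v}\le c/v .$$
Let $\Lambda_{uv}=c/\max\{u,v\}$. Then
$$\sum_v\Lambda_{uv}v^{-1/2}\le\frac cu\cdot2\sqrt u+\frac{2c}{\sqrt u}=4c\,u^{-1/2},$$
so $\|\Lambda\|\le4c<1$ by Schur's test. A union bound over paths gives
$$\sum_{u,v}b_ub_v\,P(u\text{ is connected to }v)\le\sum_{r\ge0}b^\top\Lambda^rb\le\frac{\|b\|^2}{1-4c}\le\frac{\tau^2}\xi .$$
On a pair of papers from blocks $u$ and $v$, any algorithm errs with probability at least $\frac12-\frac12E\big|E[x_ux_v\mid W]\big|$. Average over the pairs, and apply Lemma 6 and the Cauchy–Schwarz inequality. The expected error is at least
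$$\frac12-\frac{\tau}{2\sqrt{\xi n(n-1)}}=\frac12-O(1/\ln n).\qquad∎$$

The random graph in this proof is dominated by Dubins' model, whose critical value $1/4$ is due to Kalikow and Weiss (1988) and Shepp (1989).

The theorem applies whenever $p_+=O(1/n)$, however large the ratio $p_+/p_-$ may be. It also shows that $\mu=\Omega(\sqrt{\ln n/n})$ is necessary in our model. This is the scale at which the bound of Joachims and Hopcroft (2005, Section 5.1) becomes informative for independent edges.

## 6. Can the Upper Bound Be Extended?

Two examples show that the upper bound needs both a new algorithm and an assumption on the dependence between papers.

**Proposition 1.** *For every $w_-<0$, correlation clustering has expected error at least $p_-^2$ on some homogeneous instance.*

**Proof.** Let $S^*$ consist of singletons. Put each paper in a set $X$ independently with probability $p_-$. Papers in $X$ cite all earlier papers, and the others cite none.

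The cluster $X$ has weight $\binom{|X|}2$, and no pair weighs more than $1$. So an optimal partition joins at least $\binom{|X|}2$ pairs, all of them wrongly. This number has mean $p_-^2\binom n2$. ∎

**Proposition 2.** *In Definition 1, drop the independence of the rows, and require the bounds on the means of $W_i$ to hold conditionally on $W_2,\dots,W_{i-1}$. Then every algorithm has expected error at least $p_-^2/2$ on some instance.*

**Proof.** Draw $X$ as above, and let $W_{ij}=1$ exactly when $i,j\in X$. This is a valid instance with singleton clusters, since $i$ lies in $X$ with probability $p_-$ given the earlier rows.

For each fixed $X$, the same matrix is also a valid deterministic instance, whose clusters are $X$ and the remaining singletons. Every output is wrong on each pair in $X$ under one of these two readings. Averaged over $X$, the two errors sum to at least $p_-^2$. ∎

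## 7. Conclusions and Future Work

We determined what dependence within bibliographies costs in the planted partition model. At constant signal, the minimax error is larger than the Joachims–Hopcroft bound by a factor of order $\ln\ln n$, and it is not attained by correlation clustering. For weak signals, the same harmonic construction costs up to a factor of $\ln n$, and it rules out recovery at constant average degree.

Three questions remain open. For weak signals our upper bound covers only homogeneous instances, and we do not know whether it holds in general. For homogeneous instances with $p_\pm=(1\pm\mu)/2$, the threshold for vanishing error in terms of $n\mu^2$ lies between orders $\ln n$ and $\ln^2n$, and its exact order is unknown. Finally, our algorithm applies when papers may also cite later papers, since it can ignore those entries, but our lower bounds use the order of publication. It would be interesting to know whether the factor $\ln\ln n$ disappears in that setting.
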